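\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{Theorem}{Theorem}
\newtheorem{Remark}{Remark}
\newcommand{\spark}{\operatorname{spark}}
\newcommand{\w}{\boldsymbol{w}}
\newcommand{\x}{\boldsymbol{x}}

\begin{document}
\title{A Short Proof of the Spark Bounds for Measurement Matrices from Finite Geometry}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Xia, Liu, Jiang and Zheng bounded from below the spark of the incidence matrices of flats in finite Euclidean and projective geometries. Their proof combines a separation lemma from coding theory with a double count on a submatrix. In this paper both steps are replaced by a single choice: given a null vector, take a largest flat that contains a positive entry and no negative one. The bound then follows in one paragraph, for both geometries and all parameters, and reversing inclusions gives the bound for the transposed matrix. A separate argument shows that the resulting recovery guarantees also hold under $\ell_1$-minimization, which answers a question of those authors.
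\end{abstract}

\section{Introduction}
\IEEEPARstart{I}{n} compressed sensing, a signal $\x\in\mathbb{R}^n$ with at most $k$ nonzero entries has to be reconstructed from $A\x$, where the \emph{measurement matrix} $A$ has few rows. Among the vectors consistent with the measurements, $\ell_0$-minimization returns the sparsest, and $\ell_1$-minimization the one of least $\ell_1$-norm. The first method is governed by
\begin{equation}
\spark(A)\triangleq\min\{\|\w\|_0 : A\w=\mathbf{0},\ \w\ne\mathbf{0}\},
\end{equation}
where $\|\w\|_0$ counts the nonzero entries of the real vector $\w$, and $\min\emptyset=\infty$. It succeeds on all $k$-sparse signals exactly when $\spark(A)>2k$ \cite{de}.

Following the link between compressed sensing and low-density parity-check codes found in \cite{dsv}, Xia, Liu, Jiang and Zheng \cite{xljz} proposed measuring with the incidence matrix $H$ of $\mu_2$-flats over $\mu_1$-flats of a finite geometry, or with $H^T$. They gave a spark bound for arbitrary binary matrices and then their main result, a pair of sharper bounds for $H$ and $H^T$. These are Theorems \ref{th:gen}--\ref{th:II} below, numbered as in \cite{xljz}.

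The only proof of the sharper bounds in full generality that we know is the original one. It assumes that a null vector has few negative entries, and invokes a lemma of Xia and Fu \cite{xf} to find a $(\mu_2-1)$-flat separating one positive entry from the negative ones. It then builds a submatrix on this flat, counts its ones in two ways, and obtains a row of weight one, which gives a contradiction. For $H^T$ a second lemma of \cite{xf} is needed.

More is known in special cases, from the theory of null designs. In projective geometry, Cho \cite{cho} determined the spark when $\mu_2=\mu_1+1$. Using the eigenspaces of Grassmann graphs, Krotov \cite{k17} treated all $\mu_1,\mu_2$ for null vectors with entries $0,\pm1$.

This paper makes two contributions.
\begin{itemize}
\item \emph{A one-paragraph proof of each finite geometry bound.} No separation lemma, induction, submatrix or double count is used. The geometric input is only the two elementary facts in Section \ref{sec:fg}.
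\item \emph{An extension to $\ell_1$-minimization.} The concluding section of \cite{xljz} asks whether the guarantees given by these bounds hold for $\ell_1$-minimization. We show that they do. This supplement plays no part in the short proof.
\end{itemize}

The short proof is related to earlier work in three ways.
\begin{itemize}
\item Counting the two signs separately, and using the flats through a common flat, are ideas of \cite{xljz}.
\item Passing to a largest flat that avoids a given set is the classical way to prove the Bose--Burton inequality for blocking sets \cite{bb}. Our observation is that this choice, applied to the signs of a null vector, does all the work.
\item The closest argument we know is \cite[Th.~2]{k20}. It uses a backward induction on sums over subspaces, followed by the same disjointness step as our proof of Theorem \ref{th:II}. It concerns projective geometry with coefficients in any abelian group, and gives $u+1$ where the bound required here is $2u$.
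\end{itemize}

Section \ref{sec:fg} fixes the notation, Section \ref{sec:spark} contains the proofs, and Section \ref{sec:concl} concludes.

\section{Incidence Matrices from Finite Geometries}\label{sec:fg}
Write $FG(r,q)$ for either the Euclidean geometry $EG(r,q)$ or the projective geometry $PG(r,q)$. In the former, a \emph{$d$-flat} is a coset of a $d$-dimensional subspace of $\mathbb{F}_q^r$. In the latter, it is a $(d+1)$-dimensional subspace of $\mathbb{F}_q^{r+1}$. Let $X$ be a $d$-flat.
\begin{itemize}
\item[(a)] If $d<r$, the number of $(d+1)$-flats containing $X$ is
\begin{equation}
A(d+1,d)=\frac{q^{r-d}-1}{q-1},
\end{equation}
which decreases with $d$. Any two of them intersect in $X$.
\item[(b)] If $d\ge1$, the number $N(d,d-1)$ of $(d-1)$-flats in $X$ is
\begin{equation}
\frac{q^{d+1}-1}{q-1}\ \text{in } PG,\qquad
\frac{q^{d+1}-q}{q-1}\ \text{in } EG,
\end{equation}
which increases with $d$. Any two of them span $X$.
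\end{itemize}
Indeed, (a) counts the one-dimensional subspaces of a quotient of dimension $r-d$. Fact (b) counts the hyperplanes of a projective $d$-space, less the one at infinity in the Euclidean case. The claims on intersection and span follow by comparing dimensions.

Fix $0\le\mu_1<\mu_2<r$. The \emph{type-I} matrix $H$ has a row for each $\mu_2$-flat and a column for each $\mu_1$-flat. An entry is $1$ if the first flat contains the second, and $0$ otherwise. The \emph{type-II} matrix is $H^T$. We need no assumption on which of the two has more columns than rows.

\section{Spark Analysis}\label{sec:spark}
To prove that a matrix has spark at least $2u$, where $u>0$, it is enough to show:
\begin{quote}
$(*)$ \emph{Every null vector with a positive entry has at least $u$ negative entries.}
\end{quote}
For let $\w\neq\mathbf 0$ be a null vector, with its sign chosen so that it has a positive entry. By $(*)$ it has at least $u$ negative entries. Then $(*)$ applies to $-\w$, so $\w$ also has at least $u$ positive entries. We call a column, or the flat indexing it, \emph{positive} or \emph{negative} if its entry in $\w$ is.

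\subsection{The Bound for General Binary Matrices}
We include the general bound for completeness; it is not used later. Its proof is that of \cite{xljz}, reduced to the covering count familiar from superimposed codes \cite{ks}.

\begin{Theorem}\label{th:gen}
If all columns of a binary matrix $B$ have weight at least $\gamma>0$, and any two have inner product at most $\lambda$, where $\lambda>0$, then $\spark(B)\ge 2\gamma/\lambda$.
\end{Theorem}
\begin{IEEEproof}
Let $B\w=\mathbf 0$ and $w_j>0$. At least $\gamma$ rows have a $1$ in column $j$, and each of them must also have a $1$ in a negative column. A negative column serves at most $\lambda$ of these rows. So $(*)$ holds with $u=\gamma/\lambda$.
\end{IEEEproof}

\subsection{The Bounds for Finite Geometry Matrices}
\begin{Theorem}\label{th:I}
For $0\le\mu_1<\mu_2<r$, the type-I matrix of $FG(r,q)$ satisfies
\begin{equation}
\spark(H)\ge 2A(\mu_2,\mu_2-1)=2\,\frac{q^{r-\mu_2+1}-1}{q-1}.
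\end{equation}
\end{Theorem}
\begin{IEEEproof}
Let $H\w=\mathbf 0$, where $\w$ has a positive entry. Consider the flats of dimension at most $\mu_2$ that contain a positive flat and no negative flat; any positive flat is an example. Let $X$ be one of largest dimension $d$. Then $d<\mu_2$, since otherwise $(H\w)_X>0$. By maximality, every $(d+1)$-flat through $X$ contains a negative flat. No two of them contain the same negative flat, because they intersect in $X$. Hence there are at least $A(d+1,d)\ge A(\mu_2,\mu_2-1)$ negative flats, which is $(*)$.
\end{IEEEproof}

For the transpose, we reverse the inclusions.

\begin{Theorem}\label{th:II}
For $0\le\mu_1<\mu_2<r$, the type-II matrix of $FG(r,q)$ satisfies
\begin{equation}
\spark(H^T)\ge 2N(\mu_1+1,\mu_1).
\end{equation}
Here $N(\mu_1+1,\mu_1)$ equals $(q^{\mu_1+2}-1)/(q-1)$ in $PG(r,q)$ and $(q^{\mu_1+2}-q)/(q-1)$ in $EG(r,q)$.
\end{Theorem}
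\begin{IEEEproof}
Let $H^T\w=\mathbf 0$, where $\w$ has a positive entry. Consider the flats of dimension at least $\mu_1$ that lie in a positive flat and in no negative flat; any positive flat is an example. Let $X$ be one of smallest dimension $d$. Then $d>\mu_1$, since otherwise $(H^T\w)_X>0$. By minimality, every $(d-1)$-flat of $X$ lies in a negative flat. No two of them lie in the same negative flat, because they span $X$. Hence there are at least $N(d,d-1)\ge N(\mu_1+1,\mu_1)$ negative flats, which is $(*)$.
\end{IEEEproof}

All three theorems of \cite{xljz} are now proved.

\begin{Remark}
The proof in \cite{xljz} needs a separating flat of dimension exactly $\mu_2-1$, and the lemma of \cite{xf} is there to supply it. Above, the dimension of $X$ is left free, so its existence is immediate. If $d$ turns out to be less than $\mu_2-1$, more flats pass through $X$ and the count only improves.
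\end{Remark}

\subsection{Extension to $\ell_1$-Minimization}
All $k$-sparse signals are recovered by $\ell_1$-minimization if, in every nonzero null vector $\w$, any $k$ entries carry less than half of $\|\w\|_1$. This is the nullspace property \cite[Th.~3]{dsv}. It depends on magnitudes, which the proofs above ignore. To control them we use a polynomial in the intersection sizes, in the manner of Delsarte \cite{del}. The last step of the proof is taken from Liu and Xia \cite[Th.~2]{lx}.

\begin{Theorem}\label{th:l1}
Put $t=r-\mu_2$ for $H$ and $t=\mu_1+1$ for $H^T$, and let $Q=q^{t(t+1)/2}$. In either geometry, every null vector of the matrix satisfies
\begin{equation}
\|\w\|_1\ge 2Q\,\|\w\|_\infty .
\end{equation}
Consequently the spark is at least $2Q$, and $\ell_1$-minimization recovers every $k$-sparse signal with $k<Q$.
\end{Theorem}
\begin{IEEEproof}
We attach a finite space to each flat. For $H^T$, it is the flat itself, as a set of vectors. For $H$, it is the vector space of linear forms (in $PG$) or affine functions (in $EG$) that vanish on the flat. The spaces $S_c$ of the columns are distinct and have the same dimension. The rows with a $1$ in column $c$ correspond to all $t$-dimensional linear subspaces of $S_c$ or, for $H^T$ in $EG$, to all its $(t-1)$-dimensional affine subspaces.

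Fix a column $j$ and a tuple $T$ of $i$ elements of $S_j$, where $0\le i\le t$. Add up the rows whose space contains $T$. The result is $0$ in the columns with $T\not\subseteq S_c$, and one and the same positive number in all other columns. Thus $\sum_{c:\,T\subseteq S_c}w_c=0$. Summing over $T$ gives $\sum_c w_c|S_c\cap S_j|^i=0$, where $0^0=1$. So, with $z_c=|S_c\cap S_j|/|S_j|$, every polynomial $p$ of degree at most $t$ satisfies
\begin{equation}\label{eq:mom}
\sum_c w_c\,p(z_c)=0.
\end{equation}
Here $z_j=1$, and $z_c\in\{0,q^{-1},q^{-2},\ldots\}$ for $c\ne j$. Choose
\begin{equation*}
p(z)=z\prod_{i=1}^{t-1}\frac{1-q^iz}{q^i-1}.
\end{equation*}
Then $|p(1)|=1$, $p$ vanishes at $0$ and at $q^{-l}$ for $1\le l<t$, and $p(q^{-t})=1/Q$. For $l\ge t$,
\begin{equation*}
0<\frac{p(q^{-l-1})}{p(q^{-l})}=\frac{1-q^{-l}}{q-q^{t-l}}<1 .
\end{equation*}
Hence $0\le p(z_c)\le 1/Q$ for all $c\ne j$. By (\ref{eq:mom}) for a constant polynomial, the positive entries of $\w$ sum to $\|\w\|_1/2$ and the negative entries to $-\|\w\|_1/2$. Therefore
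\begin{equation*}
|w_j|=\Big|\sum_{c\ne j}w_c\,p(z_c)\Big|\le\frac{\|\w\|_1}{2Q}.
\end{equation*}
Any $k$ entries thus carry at most the fraction $k/(2Q)$ of $\|\w\|_1$, which gives both consequences.
\end{IEEEproof}

\begin{Remark}
Let $2u$ be the bound of Theorem \ref{th:I} or \ref{th:II}, so that $\ell_0$-minimization succeeds for $k<u$. If $t\ge2$, then $Q\ge q^{t+1}>u$, and Theorem \ref{th:l1} covers a larger range. If $t=1$, we use \cite[Th.~2 and Remark~3]{lx}: a binary matrix with constant column weight $\gamma$ and largest column inner product $\lambda$ allows $\ell_1$-recovery for $k<\gamma/\lambda$. For $H^T$ in $EG$ we have $\gamma/\lambda=q=u$. In the other cases, with $a=\dim S_c\ge2$,
\begin{equation*}
\gamma/\lambda=(q^a-1)/(q^{a-1}-1)>q=u-1.
\end{equation*}
So $\ell_1$-minimization always succeeds for $k<u$, as asked in \cite{xljz}.
\end{Remark}

\section{Conclusions and Discussions}\label{sec:concl}
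Each finite geometry bound of \cite{xljz} follows from choosing one extremal flat and counting the flats immediately above or below it. That argument uses only the signs of a null vector. Using the magnitudes as well gives the bound $2Q$ and the guarantee for $\ell_1$-minimization.

The exact spark is not determined here. For $H^T$ in $PG(r,q)$ with $\mu_1+\mu_2+1<r$, there is a null vector with $\prod_{i=0}^{t}(1+q^i)$ nonzero entries \cite[Th.~1]{k17}. In this case Theorem \ref{th:l1} is therefore sharp up to the factor $\prod_{i=1}^t(1+q^{-i})<e^{1/(q-1)}$. Cho conjectured that no sparser null vector exists (see \cite{cho,k20}), and to our knowledge this remains open in general.

\end{document}
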